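# Suffix Array Construction by a Constant Number of Sorts and Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomised algorithm is given that constructs the suffix array, LCP array and suffix tree of a string of length $n$ over an integer alphabet using a *constant number* of sorts, prefix scans and elementwise operations. Each operation acts on $O(n)$ words of $O(\log n)$ bits. The algorithm never returns a wrong answer, and reports failure with polynomially small probability. On a BSP machine with any number $p\le n$ of processors, it takes $O(\log n/\log(\frac np+1))$ supersteps with $O(\frac np)$ communication in each, and this number of supersteps is optimal under that communication bound. It also gives a construction with $O(1)$ passes and $O(\log n)$ bits of memory in the streaming model with sorting.

## 1 Introduction

The suffix array of Manber and Myers [22] underlies much of text indexing and compression. Parallel algorithms for its construction typically call a sorting routine repeatedly. This paper asks how many calls are needed.

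**Definition 1.** Let $x=x[0]\ldots x[n-1]$ be a string, and let $s_i$ be its suffix starting at position $i$. The *suffix array* $SA$ lists the positions in ascending lexicographic order of their suffixes. Let $\mathrm{lcp}(i,j)$ be the length of the longest common prefix of $s_i$ and $s_j$. The *LCP array* is given by $H[r]=\mathrm{lcp}(SA[r-1],SA[r])$ for $0<r<n$.

### 1.1 Notation, Assumptions and Restrictions

We write $[i:j)$ for $\{i,\ldots,j-1\}$, and $x[i:j)$ for the corresponding substring. Logarithms are binary, and $n$ exceeds a suitable constant. The *rank* of an item in a list is the number of strictly smaller items. A *window* of length $L$ is a substring $x[i:i+L)$ with $i\in[0:n)$.

The alphabet is $[0:n)$. Any alphabet whose characters fit in a word reduces to this one by sorting. After appending a sentinel, we may assume that $x[n-1]=0$ and that all earlier characters are positive. We put $x[k]=0$ for $k\ge n$ and regard suffixes as infinite, which does not change their order. A window containing position $n-1$ then differs from every other window of its length.

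An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-\gamma})$. The constant $\gamma$ is arbitrary, and other constants may depend on it.

### 1.2 Problem Overview

A suffix array sorts the characters of its string, so constructing it is at least as hard as sorting. In the other direction, prefix doubling [22] uses $O(\log n)$ sorts. Farach-Colton et al. [11] and Kärkkäinen et al. [18] make the sizes of the sorts decrease geometrically, so that their total size is linear. There are still $\Theta(\log n)$ sorts, each waiting for the previous one.

In the bulk-synchronous parallel (BSP) model, this dependence is paid for in synchronisation. The algorithm of [18] takes $O(\log^2p)$ supersteps. Pace and Tiskin [24] shorten the recursion by *accelerated sampling*, in which the sample thins out doubly exponentially while the sorting keys grow longer. For $n\ge p^{9/2}$ they obtain $O(\log\log p)$ supersteps with $O(\frac np)$ computation and communication. They ask whether $O(1)$ supersteps are possible at these costs.

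Later work concerns the massively parallel computation model and the congested clique [13, 14]. The closest result is due to Charalampopoulos, Gorbachev, Kociumaka and Pissis [10]. With local memory $M=n^{\Omega(1)}$, their deterministic algorithm takes either $O(1)$ rounds and $O(n\log^*n)$ total space, or $O(\alpha(n))$ rounds and $O(n)$ total space, where $\alpha$ is the inverse Ackermann function. Their extension to $M=\Omega(\log n)$ multiplies the rounds by a polynomial in $\log_Mn$. They leave open constant rounds with linear space, and identify the sorting of short windows as the obstacle.

These constant-round results rely on processors that hold polynomially many words. We show that, with randomisation, no local memory is needed beyond a few registers: **the suffix array, the LCP array and the suffix tree are computed by a fixed sequence of sorts, scans and elementwise word operations on arrays of length $O(n)$** (Theorems 1 and 2).

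Bounds for sorting and scanning therefore transfer to suffix sorting with a constant factor loss. We derive the following consequences, all randomised.

- For every $p\le n$, the number of BSP supersteps needed with $O(\frac np)$ communication per superstep is $\Theta(\log n/\log(\frac np+1))$.
- In the streaming model with a sorting primitive [2], $O(1)$ passes and $O(\log n)$ bits of memory suffice.
- There are circuits of word operations with size $O(n\log n)$ and depth $O(\log n)$, as for sorting networks.

In the special case $n\ge p^{1+\varepsilon}$, for fixed $\varepsilon>0$, we get $O(1)$ supersteps with $O(\frac np)$ computation and communication. This answers the above questions of [24] and [10] for randomised algorithms.

The algorithm keeps the doubly exponential schedule of [24], but executes all its levels simultaneously. Simultaneous use of several sampling scales also appears in [10]. Here it takes $O(n\log\log n)$ words, and a single difference cover removes the extra factor, provided that all windows of length $(\log\log n)^{O(1)}$ can be sorted first. These windows cannot be written out in linear space, and over a large alphabet they do not fit in a word. Sorting them is the main new step.

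### 1.3 Paper Structure

Section 2 defines the model, and Section 3 describes the two kinds of sample that we use. Section 4 gives the substring sorting algorithms. The suffix array is constructed in Section 5, and the LCP array and suffix tree in Section 6. Section 7 treats BSP and the other models, and Section 8 concludes.

## 2 Sort-Scan Model

We use a version of Blelloch's vector model [7] with sorting added. A word has $\Theta(\log n)$ bits, and a *record* has $O(1)$ words. The word operations are integer arithmetic, comparisons, shifts, bitwise Boolean operations, and finding the most significant bit. A program may use $O(1)$ word constants that depend only on $n$, such as a prime.

A program of *width* $N$ acts on $O(1)$ arrays of $N$ records, using three kinds of instruction.

- *Map.* Set $B[i]=f(i,A_1[i],\ldots,A_k[i])$ for all $i$. The function $f$ performs $O(1)$ word operations and draws $O(1)$ uniformly random integers from word-sized ranges.
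- *Scan.* Set $B[i]=A[0]\circ\cdots\circ A[i]$ for all $i$. The operator $\circ$ is associative and takes $O(1)$ word operations.
- *Sort.* Arrange the records of an array in lexicographic order.

**Definition 2.** A task has *cost* $O(N)$ if it is performed by a program of width $O(N)$ that consists of a constant number of instructions, with no loops.

Unused cells hold dummy records. A list that outgrows the width is truncated, which will happen only with small probability.

The following operations have cost linear in the size of their input and output. Filtering and grouping are done by sorting. Scans can run in either direction, and can restart at group boundaries. In *predecessor search*, each of a list of queries receives the entry of a table with the greatest key not exceeding its own. This is done by sorting queries and entries together and scanning, and it includes array look-up as a special case. Prefix sums and predecessor search replace each record by any prescribed number of numbered copies.

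We also use three simple devices.

- *Simultaneous runs.* By tagging records with a run number, $k$ runs of a program of width $N$, possibly with different parameters, have cost $O(kN)$.
- *Two-stage search.* The threshold of a monotone property of the integers $0,\ldots,\ell$ is found by two batches of $O(\sqrt\ell)$ tests. The first batch has spacing about $\sqrt\ell$, and the second has spacing 1.
- *Packing.* Given a sequence of $\delta$-bit digits and $L$ with $L\delta=O(\log n)$, consider the numbers formed by $L$ consecutive digits. Each is obtained from the previous one by an affine map modulo $2^{L\delta}$. One scan, composing these maps, computes them all.

**Fingerprints.** Let $q=n^{O(1)}$ be a sufficiently large prime, and let $\xi\in\mathbb Z_q$ be random. The fingerprint [19] of a string $u$ is
$$\varphi(u)=\Big(|u|,\ \sum_k u[k]\,\xi^{|u|-1-k}\bmod q\Big).$$
Scans compute the powers of $\xi$ and the fingerprints of all prefixes of $x$. The fingerprint of any substring then takes $O(1)$ look-ups.

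We only access the first $O(n)$ positions. Among their substrings there are $O(n^3)$ pairs of distinct strings of equal length, and each pair collides with probability $O(n/q)$. Hence w.h.p. there is no collision, and the analysis is conditioned on this event.

A *$\delta$-bit hash function* is a map $y\mapsto((\alpha y+\beta)\bmod q)\bmod 2^\delta$, with random $\alpha\ne0$ and $\beta$ in $\mathbb Z_q$. Two distinct elements of $\mathbb Z_q$ collide with probability at most $2^{-\delta}$ [9]. A fingerprint is hashed through its second component.

On a repetitive string, a single unlucky hash value can affect many positions. The next lemma turns expected bounds into high probability bounds.

**Lemma 1.** *Suppose that a random seed of $O(1)$ words makes each position of $[0:n)$ bad with probability at most $\eta$, where $\eta\ge n^{-1/5}$. Suppose that $m$ pairs of a seed and a position can be tested at cost $O(n+mn^{1/3})$. Then a seed with at most $4\eta n$ bad positions can be found w.h.p. at cost $O(n)$.*

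*Proof.* Draw $\Theta(\log n)$ seeds and $\lceil\sqrt n\rceil$ positions independently. Test all pairs, and keep the seed with the fewest bad sampled positions. By Markov's inequality, w.h.p. some seed has at most $2\eta n$ bad positions. By Hoeffding's inequality, w.h.p. every sampled fraction is within $n^{-1/5}$ of the true fraction. The chosen seed therefore has at most $2\eta n+2n^{4/5}$ bad positions. □

## 3 Difference Covers and Anchors

Let $v$ be a perfect square. Let $D\subseteq\mathbb Z_v$ consist of $[0:\sqrt v)$ and the multiples of $\sqrt v$. Then $|D|\le2\sqrt v$, and every residue is a difference of two elements of $D$, so $D$ is a *difference cover*. Writing $k-k'\equiv d-d'$ with $d,d'\in D$, and taking $l\equiv d-k$, gives the following.

**Lemma 2** [8, 18]. *For any $k,k'\in\mathbb Z_v$ there is $l\in[0:v)$ such that both $k+l$ and $k'+l$ lie in $D$ modulo $v$.*

The shift $l$ depends on both positions, so it supplies a comparison but no sorting key. Keys are supplied by a second kind of sample. It is a variant of the synchronising sets of Kempa and Kociumaka [20], from whom we also take the treatment of periodic regions.

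**Lemma 3.** *Let $t$ be a perfect square with $4\le t\le n^{1/3}$. At cost $O(n)$, w.h.p. one can assign to every $i\in[0:n)$ a record $\kappa(i)$ and an* anchor *$a(i)\in[i:n)$, using only $O(n/\sqrt t)$ distinct anchors, so that whenever $i\ne i'$ and $\mathrm{lcp}(i,i')\ge4t$:*

1. *if $\kappa(i)<\kappa(i')$, then $s_i<s_{i'}$;*
2. *if $\kappa(i)=\kappa(i')$, then $x[i:a(i))=x[i':a(i'))$.*

*Proof.* Let $w_j=x[j:j+2t)$.

*Periodic positions.* Call $j$ *periodic* if $w_j=w_{j+d}$ for some $1\le d\le t$ with $j+d<n$, and let $d(j)$ be the least such $d$. These values are found by sorting the pairs $(\varphi(w_j),j)$. For periodic $j$, let $e(j)$ be the least $e\ge j+d(j)$ with $x[e]\ne x[e-d(j)]$. Then $j+2t+d(j)\le e(j)\le n-1$.

Suppose that $j<j'\le j+t$ are periodic, and put $d=d(j)$, $d'=d(j')$. The substrings $x[j:j+2t+d)$ and $x[j':j'+2t+d')$ have periods $d$ and $d'$, and overlap in at least $d+d'$ positions. By the periodicity lemma [12], the overlap has period $\gcd(d,d')$. It contains a full period of each substring, so both substrings have this period. Minimality gives $d=d'$, and hence $e(j)=e(j')$.

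Thus $d$ and $e$ are constant on a maximal interval of periodic positions. If $z$ is the last position of the interval, then $e=z+2t+d$, since otherwise $z+1$ would be periodic. A scan therefore computes all $e(j)$. The last positions of two different intervals are more than $t$ apart, since otherwise they would have the same $d$ and $e$ and would coincide. Hence $e$ takes at most $n/t+1$ values.

*Marked positions.* Let $f_j$ be the second component of $\varphi(w_j)$. Draw $\alpha,\beta$ uniformly from $\mathbb Z_q$, and *mark* $j$ if $(\alpha f_j+\beta)\bmod q<q/\sqrt t$. The marking probability $\mu$ lies between $1/\sqrt t$ and $2/\sqrt t$. Equal windows are marked alike, and distinct windows are marked pairwise independently.

Call $i\le n-4t$ *uncovered* if $[i:i+t)$ contains no periodic position and no marked position. If it contains no periodic position, then its $t$ windows are distinct. Chebyshev's inequality thus shows that $i$ is uncovered with probability at most $1/(\mu t)\le1/\sqrt t$. Testing a position takes $O(t)$ look-ups. By Lemma 1 we obtain a seed for which $O(n/\sqrt t)$ positions are marked or uncovered.

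*Anchors.* If $i>n-4t$ or $i$ is uncovered, put $a(i)=i$ and $\kappa(i)=(0,0)$. Otherwise, let $j$ be the first periodic or marked position in $[i:i+t)$. If $j$ is not periodic, put $a(i)=j$ and $\kappa(i)=(0,0)$. If it is, put $a(i)=e=e(j)$ and
$$\kappa(i)=\begin{cases}(0,\ e-j)&\text{if }x[e]<x[e-d(j)],\\(1,\ j-e)&\text{otherwise.}\end{cases}$$
The number of distinct anchors is $O(n/\sqrt t+n/t+t)=O(n/\sqrt t)$.

If $\mathrm{lcp}(i,i')\ge4t$, then $i$ and $i'$ fall in the same case, with the same offset $j-i$ and the same period where these are defined. Only the periodic case needs an argument. There, $s_j$ and its counterpart $s_{j'}$ both begin by following the same infinite periodic string, and $\kappa$ records the direction and offset at which each departs from it. Suffixes departing downwards precede those departing upwards. Among the former an earlier departure gives a smaller suffix, and among the latter a greater one. Equal records mean departure at the same offset. This proves both properties. □

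## 4 Substring Sorting Algorithms

We first sort a small number of long substrings. The method is that of signature sorting [4], and fingerprints are used similarly in [16].

**Lemma 4.** *Fix an integer $c\ge0$. For any $b\ge2$, a list of $m$ substrings of $x$, each of length at most $b^c$ and given by its endpoints, can be ranked at cost $O(n+mb)$.*

*Proof.* For $c=0$, sort directly. Otherwise, cut each substring into $b$ chunks of length $b^{c-1}$, where the last nonempty chunk may be shorter and any later ones are empty. The substrings are ordered as their chunk sequences.

Form the trie of these sequences. A node at depth $k$ is named by $k$ and the fingerprint of the first $k$ chunks. Grouping the $mb$ names gives every node its parent and its *weight*, the number of substrings passing through it.

Fewer than $2m$ nodes have a sibling. Rank the last chunks of these nodes by induction on $c$. Then compute for every node the total weight of its smaller siblings. The rank of a substring is the sum of these totals over the $b$ nodes of its path. □

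We now sort all windows of a short length $L$, for which Lemma 4 would cost $nL^{\Omega(1)}$. The algorithm is a sample sort. To locate the windows among the splitters, it searches only from cut points, where a cut point divisible by a large power of two is allowed a long search and is shared by many windows. The resulting buckets are small enough to be sorted by packing.

**Algorithm 1.** *Window Sorting*

**Parameters:** integer $n$; integer $L\ge2$ with $L=O(\log n/\log\log n)$

**Input:** string $x$

**Output:** the ranks of the windows $W_i=x[i:i+L)$, $i\in[0:n)$

**Description:**

*Step 0 - Construct the splitters*

Sample each position independently with probability $L^{-3}$. Let $F$ be the set of all substrings of the sampled windows, including the empty string. Rank these substrings by Lemma 4 with $b=L$ and $c=1$, and remove duplicates. List all *splits*, that is, all pairs of strings $(u,z)$ with $uz\in F$.

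For a string $y$, let $\mathrm{pred}(y)$ denote the greatest string of $F$ not exceeding $y$.

*Step 1 - Search from the cut points*

Let $B$ be the least power of two exceeding $L$. For $j\in[0:n+L)$, put $g(j)=\gcd(j,B)$ and $y_j=x[j:j+g(j))$. Using two-stage search, with membership in $F$ tested by fingerprint, find:

- the greatest $\lambda(j)\le\min(j,\,g(j)-1)$ such that $x[j-\lambda(j):j)\in F$;
- the longest prefix of $y_j$ that lies in $F$.

From this prefix, find $\mathrm{pred}(y_j)$ by a predecessor search among the splits.

*Step 2 - Distribute the windows*

For each $i\in[0:n)$, find the greatest $j$ with $j-\lambda(j)\le i$, and put $u=x[i:j)$. Find the split $(u,z)$ with the greatest $z\le\mathrm{pred}(y_j)$. We show below that $\mathrm{pred}(W_i)=uz$.

Group the positions with $W_i\notin F$ into *buckets* according to $\mathrm{pred}(W_i)$.

*Step 3 - Find the common prefixes within each bucket*

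Let $K=\Theta(L^3\log n)$, with a sufficiently large constant, and let $\delta=\lceil\log(K^2L^3)\rceil$. Choose a $\delta$-bit hash function by Lemma 1. A position counts as bad if two distinct characters occurring in the windows of its bucket collide.

Pack the hashed characters of each window into an $L$-digit *signature*, and sort each bucket by signature. Let $V_1,\ldots,V_k$ be the windows of a bucket in this order. Let $\ell_r$ be the number of common leading digits in the signatures of $V_{r-1}$ and $V_r$.

*Accept* the bucket if, for every $r$, fingerprints confirm that $V_{r-1}$ and $V_r$ share their first $\ell_r$ characters. Rank the windows of all other buckets by Lemma 4.

*Step 4 - Order each accepted bucket*

For each $r$ with $\ell_r<L$, call the characters $V_{r-1}[\ell_r]$ and $V_r[\ell_r]$ *critical*. Number the distinct critical characters of the bucket $1,2,\ldots$ in ascending order, and denote this numbering by $\rho$.

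Define $L$-digit numbers $C^-_r$ in base $2^\delta$, starting from $C_1^-=0$. The number $C_r^-$ begins with the first $\ell_r$ digits of $C^-_{r-1}$. If $\ell_r<L$, these are followed by $\rho(V_r[\ell_r])$ and then by zeros. Define $C_r^+$ symmetrically from the other end of the bucket. The *code* of $V_r$ is the bitwise OR of $C_r^-$ and $C_r^+$.

Finally, rank all windows by a key with three fields. The first is the rank of $\mathrm{pred}(W_i)$. The second is 0 if $W_i\in F$, and 1 otherwise. The third, for $W_i\notin F$, is the code or the rank from step 3. □

### 4.1 Algorithmic Analysis

**Lemma 5.** *Algorithm 1 has cost $O(n)$ and is correct w.h.p.*

*Proof.* In step 0, w.h.p. at most $2n/L^3$ positions are sampled. Their windows have $O(n/L)$ substrings, counted with repetition. Ranking these has cost $O(n)$, and there are $O(n)$ splits.

In step 1, both searches are monotone, because $F$ is closed under taking substrings. The number of tests is of order
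$$\sum_j\sqrt{g(j)}\ \le\ \sum_{k=0}^{\log B}\Big(\frac{n+L}{2^k}+1\Big)2^{k/2}=O(n).$$
Let $u$ be the longest prefix of $y_j$ in $F$. If $u=y_j$, then $\mathrm{pred}(y_j)=u$. Otherwise, let $c$ be the next character of $y_j$. The string $\mathrm{pred}(y_j)$ lies between $u$ and $y_j$, so it starts with $u$. No string of $F$ starts with $uc$. Hence $\mathrm{pred}(y_j)$ is the greatest string of $F$ that equals $u$ or continues $u$ with a character below $c$. One predecessor search finds it, if each split $(u,z)$ has the key $(\varphi(u),z[0],\mathrm{rank}(uz))$, with $z[0]=-1$ for empty $z$.

In step 2, the index $j$ is found by sorting on $j-\lambda(j)$, taking prefix maxima, and searching. We have $j\ge i$, since $i$ itself qualifies. The string $u=x[i:j)$ is a suffix of $x[j-\lambda(j):j)$, so $u\in F$ and $|u|<g(j)$. The essential point is that
$$u\,y_j\notin F.\tag{1}$$
Suppose otherwise. Then $|uy_j|\le L$, so $g(j)<B$, and $j'=j+g(j)$ is less than $n+L$. Since $j/g(j)$ is odd, we have $g(j')\ge2g(j)>|uy_j|=j'-i$. Therefore $\lambda(j')\ge j'-i$, contradicting the maximality of $j$.

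Both $W_i$ and $uy_j$ are prefixes of $s_i$. Neither is a proper prefix of a string of $F$, the first because of its length and the second by (1). Thus, for every $f\in F$,
$$f\le W_i\iff f\le s_i\iff f\le uy_j.$$
It follows that $\mathrm{pred}(W_i)=\mathrm{pred}(uy_j)$. As $u\in F$, this string is $uz$ for the greatest $z\le y_j$ with $uz\in F$. Whenever $uz\in F$ we also have $z\in F$, so the condition $z\le y_j$ is equivalent to $z\le\mathrm{pred}(y_j)$. Step 2 is therefore correct, and needs one predecessor search with keys $(\varphi(u),\mathrm{rank}(z))$.

Consider the positions sorted by $(W_i,i)$, an order that does not depend on the sample. Each bucket is a run of consecutive unsampled positions in this order. Hence some bucket has more than $K$ positions with probability at most $n(1-L^{-3})^K$, which is polynomially small.

In step 3, a bucket involves at most $KL$ characters. A position is therefore bad with probability at most $(KL)^22^{-\delta}\le1/L$, and testing it takes polylogarithmically many look-ups. Lemma 1 leaves $O(n/L)$ bad positions. A bucket without collisions is accepted, so the call to Lemma 4 has cost $O(n)$. Since $\delta=O(\log\log n)$, signatures and codes fit in $O(1)$ words.

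In an accepted bucket, for $r<r'$,
$$\text{the longest common prefix of }V_r\text{ and }V_{r'}\text{ has length }\min(\ell_{r+1},\ldots,\ell_{r'}).\tag{2}$$
The acceptance test gives the lower bound. For the upper bound, the sorted signatures have exactly this many leading digits in common, and different digits come from different characters.

In step 4, there are at most $2K<2^\delta$ critical characters, so each value of $\rho$ fits in a digit. Say that $V_r$ *branches at* $d<L$ if its longest common prefix with some window of the bucket has length exactly $d$. By (2) and induction on $r$, digit $d$ of $C_r^-$ equals $\rho(V_r[d])$ if such a window occurs before $V_r$, and is zero otherwise. The symmetric statement holds for $C_r^+$. So digit $d$ of the code is $\rho(V_r[d])$ if $V_r$ branches at $d$, and is zero otherwise.

Equal windows thus have equal codes. Suppose that two windows first differ at offset $d$. They branch at the same offsets below $d$, so their codes share the first $d$ digits. Both branch at $d$, where their digits are ordered as their characters are. The codes therefore order the bucket correctly.

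Finally, $C_r^-$ is obtained from $C_{r-1}^-$ by a map $z\mapsto(z\text{ AND }m)\text{ OR }y$. Such maps are closed under composition, so two scans compute all the codes. □

## 5 Suffix Array Algorithm

The first algorithm of this section uses a constant number of instructions, but slightly superlinear width. Its levels follow an accelerated sampling schedule, and no level uses the result of another.

**Algorithm 2.** *Simultaneous Sampling*

**Parameters:** integer $n$

**Input:** string $x$

**Output:** the ranks of the suffixes of $x$

**Description:**

*Step 0 - Choose the levels*

Put $t_k=4^{2^k}$, and let $t_0,\ldots,t_{m-1}$ be the terms not exceeding $n^{1/3}$. Put $T_k=4t_k$ for $k<m$, and $T_m=n$. Steps 1 and 2 are run simultaneously for all $k<m$.

*Step 1 - Sort the sample of each level*

Apply Lemma 3 with $t=t_k$, obtaining $\kappa_k$ and $a_k$. Rank the substrings $x[a:a+T_{k+1})$ at the distinct anchors $a$ by Lemma 4, with $b=\sqrt{t_k}$ and $c=12$. Call these ranks $R_k(a)$.

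*Step 2 - Count within each level*

Sort all positions by the key
$$\big(\varphi(x[i:i+T_k)),\ \kappa_k(i),\ R_k(a_k(i))\big).$$
For each $i$, find the first entry of the sorted list that shares $T_k$ characters with $s_i$, and the first that shares $T_{k+1}$ characters with $s_i$. Both are found by grouping on fingerprints. Let $c_k(i)$ be the distance between these entries.

*Step 3 - Add up the levels*

For each $i$, return the rank of the window $x[i:i+16)$ plus $\sum_kc_k(i)$. □

The main algorithm applies Algorithm 2 to a string shortened by a difference cover, formed as in [18, 24].

**Algorithm 3.** *Suffix Array Construction*

**Parameters:** integer $n$; $v=\lceil\log\log n\rceil^2$; $t=v^2$

**Input:** string $x$

**Output:** the suffix array $SA$, or a report of failure

**Description:**

*Step 0 - Construct the samples*

Rank the windows of length $v$, and those of length $4t$, by Algorithm 1. Construct the difference cover $D$ of $\mathbb Z_v$. For each unordered pair $\{k,k'\}$ of residues, possibly equal, find the least shift $l\{k,k'\}$ of Lemma 2 by trying all shifts. Apply Lemma 3 with parameter $t$, and let $A$ be the set of anchors.

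*Step 1 - Sort the difference cover suffixes*

For $k\in D$, let $X_k$ be the sequence of ranks of the windows $x[i:i+v)$, for $i=k,k+v,\ldots$ below $n$. Concatenate these sequences into a string $X$. Reduce its alphabet, append a sentinel, and apply Algorithm 2. Let $R(i)$ be the rank obtained for the character of $X$ that comes from position $i$. Put $R(i)=0$ for $i\ge n$.

*Step 2 - Sort the anchor suffixes*

For each $a\in A$ and $k\in\mathbb Z_v$, create a record with key
$$\big(\text{rank of }x[a:a+v),\ \ \{a\bmod v,\,k\},\ \ R(a+l\{a\bmod v,\,k\})\big).$$
Sort the records, and group them by their first two fields. For the record of $(a,k)$, count the earlier records in its group whose anchor is congruent to $k$.

Let $R'(a)$ be the sum of these counts over all $k$, plus the number of anchors whose window of length $v$ is smaller than that of $a$.

*Step 3 - Sort all suffixes*

Obtain $SA$ by sorting the positions by the key $\big(\text{rank of }x[i:i+4t),\ \kappa(i),\ R'(a(i))\big)$.

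*Step 4 - Check the result*

Compute the inverse permutation $ISA$, and put $ISA[n]=-1$. Return $SA$ if the pairs $(x[SA[r]],\,ISA[SA[r]+1])$ increase strictly with $r$. Otherwise, report failure. □

### 5.1 Algorithmic Analysis

**Lemma 6.** *Algorithm 2 has cost $O(n\log\log n)$ and is correct w.h.p.*

*Proof.* We have $m=O(\log\log n)$. Also $T_{k+1}\le t_k^6=b^{12}$ for every $k$, where the last level uses $t_{m-1}^2>n^{1/3}$. So Lemma 4 applies. Level $k$ has $O(n/b)$ anchors, and hence cost $O(n)$.

Consider a group of positions with the same first field in step 2. By Lemma 3, a smaller key implies a smaller suffix, and equal keys imply a common prefix of length at least $T_{k+1}$. The windows of length $T_{k+1}$ therefore appear in nondecreasing order within the group, and
$$c_k(i)=\big|\{j:\ s_j<s_i,\ \ T_k\le\mathrm{lcp}(i,j)<T_{k+1}\}\big|.$$
The windows of length $T_0=16$ are sorted directly, and their ranks count the smaller suffixes with $\mathrm{lcp}(i,j)<T_0$. Distinct suffixes have $\mathrm{lcp}(i,j)<n=T_m$. Step 3 thus counts every smaller suffix exactly once. □

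**Theorem 1.** *There is a randomised sort-scan program with $O(1)$ instructions and width $O(n)$ that, given a string of length $n$ over $[0:n)$, returns its suffix array w.h.p., and otherwise reports failure.*

*Proof.* We analyse Algorithm 3. Since $4t=O((\log\log n)^4)$, step 0 has cost $O(n)$ by Lemmas 3 and 5.

In step 1, $|X|=\Theta(n/\sqrt v)$. By Lemma 6 the cost is $O(|X|\log\log|X|)=O(n)$, and the failure probability is polynomially small in $n$. The last window of each $X_k$ contains position $n-1$, so its rank occurs only once in $X$. A comparison of two suffixes of $X$ is therefore decided before either leaves its own piece $X_k$. Hence $R$ orders the suffixes $s_i$ with $i\bmod v\in D$ correctly.

In step 2, $|A|=O(n/v)$, so there are $O(n)$ records. Let $a\ne a'$ be anchors with equal windows of length $v$, and let $l$ be the shift for their residues. Then $a+l$ and $a'+l$ are below $n$, and $s_{a'}<s_a$ holds exactly when $R(a'+l)<R(a+l)$. The records of $(a,\,a'\bmod v)$ and $(a',\,a\bmod v)$ lie in the same group and carry these two values. So $a'$ contributes one to $R'(a)$ if $s_{a'}<s_a$, and nothing otherwise. Anchors with different windows are handled by the last term of $R'(a)$. Thus $R'$ ranks the anchor suffixes.

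In step 3, two suffixes are ordered by the first field if they differ within $4t$ characters. Otherwise they are ordered by the other two fields, by Lemma 3.

Only $O(\log\log n)$ high probability events have been used, so all of them hold w.h.p. If one fails, the program still executes its fixed instructions, and step 3 still produces a permutation. Step 4 is the deterministic test of Burkhardt and Kärkkäinen [8], which a permutation passes exactly when it is the suffix array. □

## 6 LCP Array and Suffix Tree

We need two array operations. The proof adapts standard block methods; compare [6].

**Lemma 7.** *On an array of $n$ words, the following have deterministic cost $O(n)$: answering $O(n)$ range minimum queries, and finding for every entry the nearest strictly smaller entry on each side.*

*Proof.* Make the values distinct by breaking ties by index. When searching to the left, treat the earlier of two equal entries as greater, and symmetrically for the right. Cut the array into blocks of $\lceil\log n\rceil$ entries, and let $\mu(J)$ be the minimum of block $J$. In the array of block minima, compute the prefix and suffix minima of every dyadic interval. These intervals have total length $O(n)$.

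*Range minima.* Within each block, take prefix sums of $2^\rho$, where $\rho$ is the rank of an entry in its block. The difference of two sums encodes the set of ranks in a range, and its lowest set bit gives the minimum. A range of two or more whole blocks is a suffix of one dyadic interval followed by a prefix of another. Every query thus takes $O(1)$ look-ups.

*Nearest smaller entries.* We treat the left side. Sort each block by value, and take prefix sums of $2^o$, where $o$ is the original offset in the block. Every entry obtains the set of offsets holding smaller values. This gives the answers that lie within the same block.

Next, call an entry of an interval *exposed* if it is smaller than all later entries of that interval. The last entry below $y$ is the greatest exposed entry below $y$. So one predecessor search finds an answer once its block or dyadic interval is known.

This solves the problem for the array of block minima, on both sides. Each minimum examines the $O(\log n)$ dyadic intervals that make up the part of the array on one side of it, and searches in the nearest one containing a smaller value.

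It remains to treat an entry $y$ in block $J$ whose answer, if any, lies in an earlier block $J'$. Define the *candidates* of $J$ to be its nearest smaller block on the left, together with all blocks whose nearest smaller block on the right is $J$. There are $O(n/\log n)$ candidates in total.

Every block strictly between $J'$ and $J$ has minimum above $y$, and $y\ge\max(\mu(J),\mu(J'))$. Hence $J'$ is a candidate of $J$. The minima of the candidates of $J$ decrease from right to left, so $J'$ is the candidate with the greatest minimum below $y$. One predecessor search finds $J'$, and another finds the answer in it. □

We represent the suffix tree by listing, for each node, its interval of $SA$, its string depth and its parent.

**Theorem 2.** *Theorem 1 also holds for the LCP array and the suffix tree.*

*Proof.* Compute $SA$. For $i\ne n-1$, let $\Phi(i)$ be the position preceding $i$ in $SA$, and let $P(i)=\mathrm{lcp}(i,\Phi(i))$. Call $i$ *reducible* if $i>0$, $\Phi(i)>0$ and $x[i-1]=x[\Phi(i)-1]$. We use two facts from Kärkkäinen, Manzini and Puglisi [17]: $P(i)=P(i-1)-1$ for reducible $i$, and the sum of $P(i)$ over irreducible $i$ is $O(n\log n)$. By the first fact, a scan recovers all values from the irreducible ones.

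Let $L=\lceil\sqrt{\log n}\rceil$. One fingerprint comparison decides whether $P(i)\ge L^4$.

*Long values.* There are $O(n/\log n)$ irreducible positions with $P(i)\ge L^4$. For each, test all lengths that are powers of two up to $n$, which determines $P(i)$ within a factor of two. Finish by two-stage search. Since $\sqrt{P(i)}\le P(i)/\log n$, there are $O(n)$ tests in total.

*Short values.* Take a hash function with $\delta=\lceil4\log L\rceil$ bits. For $k\in[0:4)$, let $Z_k(j)$ consist of the hashed fingerprints of the $L$ consecutive chunks of length $L^k$ starting at $j$. These numbers are computed by packing along each residue class modulo $L^k$.

For a position with $P(i)<L^4$, start from $o=0$. For $k=3,2,1,0$, increase $o$ by $L^k$ times the number of common leading digits of $Z_k(i+o)$ and $Z_k(\Phi(i)+o)$.

The result is $P(i)$ unless, for some $k$, the two distinct chunks at offset $L^k\lfloor P(i)/L^k\rfloor$ collide. These four pairs of chunks do not depend on the hash function, so this has probability at most $4/L^4$. It can be tested with polylogarithmically many look-ups, and Lemma 1 leaves $O(n/L^4)$ wrong results. Detect them by one fingerprint comparison and one character comparison per position. Recompute each of them using $L^4$ character comparisons.

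*Checking.* Verify that the resulting array $H$ is nonnegative. For each $r$, with $i=SA[r-1]$ and $j=SA[r]$, verify by Lemma 7 that
$$H[r]=\begin{cases}0&\text{if }x[i]\ne x[j],\\1+\min\{H[r']:\ ISA[i+1]<r'\le ISA[j+1]\}&\text{otherwise.}\end{cases}$$
The LCP array satisfies these equations. They determine all the values $\min(H[r],k)$, by induction on $k$, so no other array passes.

*The tree.* We use the standard correspondence between nodes and LCP intervals [1]. Put $H[0]=H[n]=-1$. For $0<r<n$, let $r^-<r<r^+$ be the nearest indices with values below $H[r]$. Then $r$ generates the internal node with interval $[r^-:r^+)$ and depth $H[r]$, and every internal node arises in this way. The leaves have intervals $[r:r+1)$. The parent of a non-root node $[l:r)$ is generated by whichever of $l$ and $r$ has the greater value of $H$. Lemma 7, removal of duplicates and $O(n)$ look-ups complete the construction. □

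## 7 BSP Algorithm

A BSP machine has $p$ processors with private memories. It works in *supersteps*, each consisting of local computation, an exchange of messages, and a barrier. The computation and communication costs of a superstep are maxima over the processors. Input and output arrays are spread over the processors in equal blocks. For $1\le p\le n$, put
$$\Lambda=\frac{\log n}{\log(\frac np+1)}.$$

**Theorem 3.** *The suffix array, LCP array and suffix tree of a string of length $n$ over $[0:n)$ can be constructed by a randomised BSP algorithm, which succeeds w.h.p. and otherwise reports failure, within the following bounds.*

1. *For every $p\le n$: $O(\Lambda)$ supersteps, $O(\frac np)$ communication per superstep, and $O(\frac{n\log n}p)$ computation.*
2. *For $n\ge p^{1+\varepsilon}$, with $\varepsilon>0$ fixed: $O(1)$ supersteps, and $O(\frac np)$ computation, communication and memory.*

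*Conversely, any algorithm that computes the suffix array with probability at least $2/3$, and in which each processor always receives $O(\frac np)$ words per superstep, needs $\Omega(\Lambda)$ supersteps.*

*Proof.* For the upper bounds it suffices to implement each kind of instruction. A map is local. A scan is done locally, and then on a tree of degree $\lceil n/p\rceil+1$ over the processors. This takes $O(\Lambda)$ supersteps, each of cost $O(\frac np)$. Goodrich's deterministic algorithm [15] sorts $O(n)$ records within the bounds of part 1.

For part 2, use radix sorting with a radix of order $n/p=n^{\Omega(1)}$, so that records have $O(1)$ digits. In each pass, every processor counts the occurrences of each digit value. The $O(n)$ counters are rearranged by digit value and then by processor, scanned, and sent back. Each record is then sent to its place. A pass takes $O(1)$ supersteps of cost $O(\frac np)$.

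The lower bound comes from that for OR. It is due to Goodrich [15] in the deterministic case, and we extend it by the polynomial method of [25]. Take a binary string, without a sentinel, and fix the random choices. Let $h=O(\frac np)$ bound the number of messages received by a processor in a superstep.

Suppose that, after $r$ supersteps, the indicator of every possible history of a processor is a polynomial of degree at most $\Delta_r$ in the input bits. Initially $\Delta_0=\lceil n/p\rceil$. The indicator that a processor sends a given message is a sum of history indicators. By inclusion-exclusion, the indicator that a processor receives exactly a given set of messages is a signed sum of products of message indicators. Products of more than $h$ factors vanish on all inputs. We may therefore take $\Delta_{r+1}=(h+1)\Delta_r$.

If the algorithm uses $S$ supersteps, two more suffice to fetch $x[SA[n-1]]$, which is the OR of the input. Averaging over the random choices gives a polynomial approximating OR within $1/3$. Such a polynomial has degree $\Omega(\sqrt n)$ [23]. Hence $(h+1)^{S+2}\lceil n/p\rceil=\Omega(\sqrt n)$. Together with $S\ge1$, this gives $S=\Omega(\Lambda)$. □

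The same substitution works in models with no large local memory. In the streaming model with sorting [2], a pass either sorts the stream, or rewrites it from left to right using a small memory.

**Corollary 1.** *With the same alphabet and probabilistic guarantee, the three structures can be computed:*

1. *in $O(1)$ streaming and sorting passes, with $O(\log n)$ bits of memory and streams of $O(n)$ words;*
2. *by a circuit of word operations with random inputs, of size $O(n\log n)$ and depth $O(\log n)$.*

*Proof.* For part 1, store the arrays interleaved in one stream. A map or a scan is one streaming pass. To sort one array, tag the records so that a sorting pass orders this array and keeps the others in index order. Then renumber its records, and sort by index to interleave the arrays again.

For part 2, replace each sort by the network of [3], of size $O(n\log n)$ and depth $O(\log n)$. Replace each scan by the prefix circuit of [21], of size $O(n)$ and depth $O(\log n)$. □

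## 8 Conclusion

For randomised algorithms over integer alphabets, a constant number of sorts and scans of linear size suffice to construct the suffix array, the LCP array and the suffix tree. In BSP, with $O(\frac np)$ communication per superstep, these problems therefore need asymptotically the same number of supersteps as sorting, for every $p\le n$.

The number of instructions is large, and no attempt has been made to reduce it. Randomisation is used for fingerprints, anchors, splitters and signatures, and we do not know whether a deterministic program with $O(1)$ instructions and linear width exists. It is also open whether linear width can be achieved without packing several digits into a word.

## References

1. M. I. Abouelhoda, S. Kurtz, E. Ohlebusch. Replacing suffix trees with enhanced suffix arrays. *J. Discrete Algorithms* 2(1), 2004.
2. G. Aggarwal, M. Datar, S. Rajagopalan, M. Ruhl. On the streaming model augmented with a sorting primitive. *FOCS*, 2004.
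3. M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3(1), 1983.
4. A. Andersson, T. Hagerup, S. Nilsson, R. Raman. Sorting in linear time? *J. Comput. Syst. Sci.* 57(1), 1998.
5. D. Belazzougui, P. Boldi, R. Pagh, S. Vigna. Monotone minimal perfect hashing: searching a sorted table with $O(1)$ accesses. *SODA*, 2009. (The cut points of Algorithm 1 adapt the "2-fattest numbers" of this paper.)
6. O. Berkman, B. Schieber, U. Vishkin. Optimal doubly logarithmic parallel algorithms based on finding all nearest smaller values. *J. Algorithms* 14(3), 1993.
7. G. E. Blelloch. *Vector Models for Data-Parallel Computing*. MIT Press, 1990.
8. S. Burkhardt, J. Kärkkäinen. Fast lightweight suffix array construction and checking. *CPM*, 2003.
9. J. L. Carter, M. N. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.* 18(2), 1979.
10. P. Charalampopoulos, E. Gorbachev, T. Kociumaka, S. P. Pissis. Stringology in MPC: suffix array and applications in $O(1)$ rounds. arXiv:2612.36423, 2026.
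11. M. Farach-Colton, P. Ferragina, S. Muthukrishnan. On the sorting-complexity of suffix tree construction. *J. ACM* 47(6), 2000.
12. N. J. Fine, H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 1965.
13. J. Gilbert, M. Hajiaghayi, H. Saleh, S. Seddighin. Location-sensitive string problems in MPC. *SPAA*, 2023.
14. S. Golan, M. Kraus. String problems in the congested clique model. *CPM*, 2025.
15. M. T. Goodrich. Communication-efficient parallel sorting. *SIAM J. Comput.* 29(2), 1999.
16. T. I, J. Kärkkäinen, D. Kempa. Faster sparse suffix sorting. *STACS*, 2014.
17. J. Kärkkäinen, G. Manzini, S. J. Puglisi. Permuted longest-common-prefix array. *CPM*, 2009.
18. J. Kärkkäinen, P. Sanders, S. Burkhardt. Linear work suffix array construction. *J. ACM* 53(6), 2006.
19. R. M. Karp, M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.* 31(2), 1987.
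20. D. Kempa, T. Kociumaka. String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. *STOC*, 2019.
21. R. E. Ladner, M. J. Fischer. Parallel prefix computation. *J. ACM* 27(4), 1980.
22. U. Manber, G. Myers. Suffix arrays: a new method for on-line string searches. *SIAM J. Comput.* 22(5), 1993.
23. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.
24. M. F. Pace, A. Tiskin. Parallel suffix array construction by accelerated sampling. arXiv:1302.5851, 2013.
25. T. Roughgarden, S. Vassilvitskii, J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). *J. ACM* 65(6), 2018.
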